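# The out-of-sample price of in-sample efficiency: Sharp conditional bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear model with $p/n\to t$, Huber and Leeb (2013) showed that, conditional on the design, the James–Stein estimator has a larger worst-case out-of-sample prediction error than maximum likelihood once $t>1/9$. We solve the corresponding problem for *all* estimators that predict in-sample as well as James–Stein. For Gaussian designs with unknown covariance and every $t\in(0,1)$, we determine the smallest attainable limiting worst-case error. An explicit estimator meets this bound, also for non-Gaussian designs, and improves strictly on James–Stein whenever $t>1/9$. Its limiting worst-case error is always less than five times that of maximum likelihood, whereas the ratio for James–Stein is unbounded. The loss to maximum likelihood can be avoided if and only if $t\le t_*$, where $1/9<t_*<1/8$.

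**AMS subject classifications:** 62J07, 62C20, 60B20

## 1 Introduction

Shrinkage that is safe at the observed design points can be harmful at new ones. Huber and Leeb (2013) established this for James–Stein-type estimators, and they expected similar behavior from other methods built for in-sample prediction. We determine how much of the harm is due to the particular estimator and how much is unavoidable.

Let $X$ be an $n\times p$ matrix of rank $p\ge3$ and, given $X$, let $Y\sim N(X\beta,I_n)$. A future regressor has an unknown positive definite covariance matrix $\Sigma$. The in-sample and out-of-sample prediction errors of an estimator $\tilde\beta=\tilde\beta(X,Y)$ are
$$
\rho_1(\tilde\beta,\beta,X)=\frac1n E\big[|X(\tilde\beta-\beta)|^2\,\big|\,X\big],\qquad
\rho_2(\tilde\beta,\beta,X)=E\big[(\tilde\beta-\beta)^\top\Sigma(\tilde\beta-\beta)\,\big|\,X\big].
$$
Write $\hat\beta_{ML}$ for the maximum-likelihood estimator and $\hat\beta_{JS}=(1-(p-2)/|X\hat\beta_{ML}|^2)\hat\beta_{ML}$ for the James–Stein estimator.

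For the random designs of Section 3, with $p/n\to t\in(0,1)$, the error $\rho_2(\hat\beta_{ML},\beta,X)$ tends to $\tau=t/(1-t)$. Huber and Leeb (2013) proved that
$$
\sup_\beta\rho_2(\hat\beta_{JS},\beta,X)\ \to\ \tau\,m(\ell_{JS}(t)),\qquad \ell_{JS}(t)=\frac{1+\sqrt t}{1-\sqrt t},\tag{1}
$$
in probability, where
$$
m(\ell)=\max_{0\le\omega\le1}\big[(1-\omega)^2+\ell\,\omega(1-\omega)\big]=
\begin{cases}1,&\ell\le2,\\ \ell^2/(4\ell-4),&\ell>2.\end{cases}
$$
The threshold $1/9$ in their main theorem is the solution of $\ell_{JS}(t)=2$. They also showed that weaker shrinkage raises the threshold, but weaker shrinkage costs in-sample accuracy.

We allow any estimator that is asymptotically as accurate in-sample as $\hat\beta_{JS}$. We show that the best possible version of (1) has $\ell_{JS}$ replaced by a strictly smaller, bounded function $\ell$, given by a differential equation. The upper bound holds under the design assumptions of Huber and Leeb. The lower bound holds already for Gaussian designs, and it assumes neither equivariance nor any particular form of the estimator.

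The closest earlier result is (1). Baranchik (1973) and Dicker (2013) study the error averaged over $X$, in which this phenomenon does not appear. Bock (1975) treats James–Stein-type estimators under a known quadratic loss, and Brown (1975) treats incompletely specified losses. Block shrinkage for prediction is studied by Goldenshluger and Tsybakov (2001) and, with orthogonalized blocks, by Leeb and Senitschnig (2018). In those two papers $\beta$ is fixed before the design is drawn. We know of no earlier sharp bound for the conditional worst case over the class considered here.

Section 2 introduces the estimator and bounds its errors in finite samples. Section 3 states the asymptotic results and Section 4 discusses their scope. All proofs are in the appendices.

## 2 Explicit finite-sample bounds

Write $X=QS$ and $\Sigma=U^\top U$, where $Q^\top Q=I_p$ and where $S$ and $U$ are upper triangular with positive diagonals. Put
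$$
Z=Q^\top Y,\qquad \zeta=S\beta,\qquad R=n^{-1/2}SU^{-1},\qquad \Omega=(RR^\top)^{-1}.
$$
Given $X$, we have $Z\sim N(\zeta,I_p)$. With $\tilde\zeta=S\tilde\beta$, the errors $\rho_1$ and $\rho_2$ are the conditional means of $|\tilde\zeta-\zeta|^2/n$ and $(\tilde\zeta-\zeta)^\top\Omega(\tilde\zeta-\zeta)/n$. The matrix $\Omega$ is not observed.

Split $\{1,\dots,p\}$ into $J=\lfloor\sqrt p\rfloor$ consecutive blocks whose sizes $p_j$ differ by at most one. Let $Z_j$ and $\zeta_j$ be the corresponding subvectors, and set
$$
\hat b=\min\Big\{1,\frac p{|Z|^2}\Big\},\qquad
\hat b_j=\min\Big\{1,\frac{p_j}{|Z_j|^2}\Big\},\qquad
\hat a_j=\big(\hat b_j-|\hat b_j-\hat b|\big)_+ .\tag{2}
$$
Our estimator is $\hat\beta_*=S^{-1}\hat\zeta$, where $\hat\zeta_j=(1-\hat a_j)Z_j$. In each block it uses the least shrinkage whose estimated in-sample error is no larger than that of the common shrinkage $\hat b$. The idea of limiting shrinkage where the data are unusually large goes back to Efron and Morris (1972).

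Let $q_j=|\zeta_j|^2/p_j$, $q=|\zeta|^2/p$, $b_j=1/(1+q_j)$ and $b=1/(1+q)$. Let $A$ be the diagonal matrix with entries $a_j=(b_j-|b_j-b|)_+$ on block $j$.

**Proposition 1.** *For all $X$, $\beta$ and $\Sigma$,*
$$
\rho_1(\hat\beta_*,\beta,X)^{1/2}\le\rho_1(\hat\beta_{JS},\beta,X)^{1/2}+(40J/n)^{1/2},\tag{3}
$$
$$
\rho_2(\hat\beta_*,\beta,X)^{1/2}\le\Big[\frac{\operatorname{tr}(\Omega(I-A)^2)+\zeta^\top A\Omega A\zeta}{n}\Big]^{1/2}+\big(40J\|\Omega\|/n\big)^{1/2}.\tag{4}
$$

By (3), the in-sample cost of the modification vanishes uniformly in $\beta$ and $X$. Its benefit lies in the bias term of (4): a signal that is concentrated in a small fraction of the blocks is shrunk less.

## 3 Asymptotic approximations

We use the design assumptions of Huber and Leeb (2013). Thus $X=V\Sigma^{1/2}$, where $V$ has i.i.d. entries from a fixed absolutely continuous law with mean zero, variance one and finite fourth moment. The design is *Gaussian* if this law is $N(0,1)$. Throughout, $p/n\to t\in(0,1)$, and $\Sigma=\Sigma_n$ may vary arbitrarily with $n$. A statement that holds along every sequence $\Sigma_n$ therefore holds uniformly in $\Sigma$.

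We call a sequence of estimators *in-sample efficient* if, along every sequence $\Sigma_n$,
$$
\sup_\beta\big[\rho_1(\tilde\beta,\beta,X)-\rho_1(\hat\beta_{JS},\beta,X)\big]\le o_P(1).\tag{5}
$$
This class contains $\hat\beta_{JS}$, every estimator that dominates it in-sample, and, by (3), $\hat\beta_*$.

To describe the optimal error, let $\alpha$ and $\sigma$ be the functions of $x\in[0,t]$ that solve
$$
\sigma'=\frac1{2\kappa},\qquad \alpha'=\frac{\alpha\sigma}{2\kappa y},\qquad
\sigma(t)=\sqrt{1+t},\qquad \alpha(t)=\sqrt{1+t}-\sqrt t,\tag{6}
$$
where $\kappa=\sigma-\alpha$ and $y=\sigma^2-2x$. The solution exists by Lemma B.1. Define
$$
L=\frac{\kappa(0)^2}{\alpha(0)^2},\qquad \ell(t)=\frac L\tau,\qquad M(t)=\tau\,m(\ell(t)).
$$

**Theorem 2.** *Along every sequence $\Sigma_n$,*
$$\sup_\beta\rho_2(\hat\beta_*,\beta,X)\le M(t)+o_P(1).$$

**Theorem 3.** *Let the design be Gaussian. For every in-sample efficient $\tilde\beta$ there is a sequence $\Sigma_n$ along which*
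$$\sup_\beta\rho_2(\tilde\beta,\beta,X)\ge M(t)-o_P(1).$$

**Remark.** The limit (1) is governed by the top eigenvector of $\Omega$. An estimator can partly recognize a signal in that direction, because the eigenvector's mass is spread unevenly over the coordinates. To defeat every efficient estimator, the signal must instead look like a draw from an isotropic Gaussian prior. Accordingly, $L$ turns out to be the largest limit of $g^\top\Omega g/n$ over all couplings of $\Omega$ with a standard Gaussian vector $g$; see Lemmas B.4 and B.5.

The next result gives the resulting phase transition.

**Theorem 4.** *The function $\ell$ is continuous and strictly increasing, satisfies $1\le\ell(t)<\ell_{JS}(t)$, and has the limit*
$$
\lim_{t\uparrow1}\ell(t)=(3+2\sqrt2)\,e^{4-2\sqrt2}\approx18.81 .\tag{7}
$$
*In particular, $M(t)<5\tau$ for all $t$, and $M(t)$ is strictly smaller than the limit in (1) for all $t>1/9$. The solution $t_*$ of $\ell(t_*)=2$ lies in $(1/9,1/8)$, and the following hold.*

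*(i) If $t\le t_*$, then for every $\epsilon>0$,*
$$
\sup_\Sigma P\Big(\sup_\beta\big[\rho_2(\hat\beta_*,\beta,X)-\rho_2(\hat\beta_{ML},\beta,X)\big]>\epsilon\Big)\to0 .
$$

*(ii) If $t>t_*$ and the design is Gaussian, then $M(t)>\tau$, and for every in-sample efficient $\tilde\beta$ and every $\epsilon<M(t)-\tau$,*
$$
\sup_\Sigma P\Big(\sup_\beta\big[\rho_2(\tilde\beta,\beta,X)-\rho_2(\hat\beta_{ML},\beta,X)\big]>\epsilon\Big)\to1 .
$$

*(iii) If the design is Gaussian, then for every $t\in(0,1)$ and $\epsilon>0$,*
$$
\sup_{\Sigma,\beta}P\Big(\rho_2(\hat\beta_*,\beta,X)-\rho_2(\hat\beta_{ML},\beta,X)>\epsilon\Big)\to0 .
$$

Part (iii) shows that, for Gaussian designs, $\hat\beta_*$ keeps the guarantee at fixed $\beta$ that Huber and Leeb proved for $\hat\beta_{JS}$.

A coarse numerical integration of (6), not used in any proof, gives $t_*\approx0.116$. For $t=0.8$, the ratio in Huber and Leeb's numerical example, it gives $M(t)/\tau\approx2.4$, against $4.75$ from (1).

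## 4 Discussion

The threshold $1/9$ is not optimal, but no in-sample efficient estimator can raise it even to $1/8$. In this sense the phenomenon found by Huber and Leeb belongs to the prediction problem itself. Its size, however, can be reduced greatly. As $t\uparrow1$, the worst-case ratio to maximum likelihood grows like $1/(1-t)$ for $\hat\beta_{JS}$ and stays below five for $\hat\beta_*$.

Theorem 3 uses the whole cone of positive definite matrices, including badly conditioned ones. It leaves room for better estimators when $\Sigma$ is restricted or when the design is known to be non-Gaussian. We also do not determine the optimal trade-off when a nonvanishing in-sample loss is allowed in (5).

## A Technical details for Section 2

**Lemma A.1.** *If $W>0$ has mean $\mu\ge k>0$ and variance at most $c\mu^2/k$, then*
$$E\big[(\min\{1,k/W\}-k/\mu)^2W\big]\le c.$$

*Proof.* With $\bar W=\max\{W,k\}$, the integrand is $k^2W(\bar W-\mu)^2/(\bar W\mu)^2$. This is at most $k(W-\mu)^2/\mu^2$. ∎

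**Proof of Proposition 1.** All expectations are conditional on $X$. Lemma A.1 applies to $|Z|^2$ and to each $|Z_j|^2$ with $c=4$. Since $|\hat a_j-a_j|\le|\hat b-b|+2|\hat b_j-b_j|$, we get
$$
E|\hat\zeta-(I-A)Z|^2\le8+32J\le40J.\tag{8}
$$
The triangle inequality now gives (4).

Next, $n\rho_1(\hat\beta_{JS},\beta,X)=p-(p-2)^2E[1/(p-2+2\Pi)]$, where $\Pi$ is Poisson with mean $|\zeta|^2/2$ (James and Stein, 1961). Jensen's inequality and the identity $|\zeta|^2Ef(\Pi)=E[2\Pi f(\Pi-1)]$ give
$$
1\le(p+|\zeta|^2)\,E\frac1{p-2+2\Pi}\le\frac{p+2}{p-2}.
$$
Hence
$$
p(1-b)\le n\rho_1(\hat\beta_{JS},\beta,X)\le p(1-b)+4.\tag{9}
$$
For constant $a$, the risk of $(1-a)Z_j$ is $p_j[1-b_j+(a-b_j)^2/b_j]$. Because $|a_j-b_j|\le|b-b_j|$, the risk of $(I-A)Z$ is at most that of $(1-b)Z$, which is $p(1-b)$. Now (8) and (9) give (3). ∎

## B Technical details for Section 3

We first study (6), then the matrix $\Omega$, and then prove the theorems. Put $T(x)=(1-x)^{-2}$, so that $\int_0^tT=\tau$. Writing $\alpha_0=\alpha(0)$, and similarly for other functions, define
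$$
r=\frac\alpha\sigma,\qquad u=\frac{\alpha^2}{\alpha_0^2},\qquad d=\frac{\alpha\sigma}{\alpha_0^2y},\qquad w=\frac{1-x-y}u,\qquad v=w+\frac1d,
$$
$$
\Delta=\frac{y\kappa}\sigma,\qquad \Gamma=\frac{x\alpha^2}{\alpha_0^4y},\qquad B=\frac{\kappa^2-x(1-x)/y}{\alpha^2}.
$$

**Lemma B.1.** *Problem (6) has a unique solution on $[0,t]$, with $\alpha,\kappa,y>0$ and $w\ge0$. It satisfies $\int_0^td=L$ and*
$$
\Delta=1-x-uv,\qquad u'=u/\Delta,\qquad w'=-v/\Delta,\qquad u(0)=1,\qquad w(t)=0,\tag{10}
$$
$$
\Gamma'=d^2=\frac{u^2B+(1-x)\Gamma}{\Delta^2},\qquad -B'=\frac{(1-x)B+v^2\Gamma}{\Delta^2}\ge0,\tag{11}
$$
*with $\Gamma(0)=B(t)=0$ and $B(0)=L$. Moreover, $d$ is strictly increasing, $d\ge T$, and $d+2d_0\ge3T$.*

*Proof.* As long as $\alpha,\kappa,y>0$, differentiation gives
$$
(x+y)'=\frac\alpha\kappa,\quad(\kappa^2-x)'=-\frac{\alpha\sigma}y,\quad(\log r-r)'=\frac x{\sigma^2y},\quad(\log d)'=\frac{2\sigma\kappa-x}{\sigma\kappa y}.\tag{12}
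$$
At $x=t$ we have $x+y=1$ and $\kappa^2=x$. So, to the left of $t$,
$$
y\le1-x,\qquad\sigma^2\le1+x,\qquad\kappa^2\ge x.\tag{13}
$$

*Existence.* Suppose the maximal solution ends at some $x_*\ge0$. The functions $\alpha$ and $\sigma$ are increasing, hence bounded on $(x_*,t]$. By (12), $\kappa$ is bounded away from zero there, and so $y$ is Lipschitz. If $y\to0$ at $x_*$, then $\int dx/y$ diverges, and $(\log\alpha)'\ge1/(2y)$ forces $\alpha\to0$. Then $y'\to-1$, which contradicts $y>0$ to the right of $x_*$. Thus $y$, and with it $\alpha$, is bounded away from zero, and the solution extends past $x_*$.

*Identities.* The second identity in (12) gives $\int d=L$. The relations $u/d=yr$ and $u/(d\Delta)=\alpha/\kappa$, together with (6) and (12), give (10).

From $(\alpha^2/y)'=2\alpha^2/y^2$ we get $\Gamma'=d^2$. Both $u^2B+(1-x)\Gamma$ and $\Delta^2d^2$ equal $\alpha^2\kappa^2/\alpha_0^4$. Differentiating $uB+w\Gamma=(\kappa^2-x)/\alpha_0^2$ gives
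$$-uB'=(uB-v\Gamma)/\Delta+vd^2,$$
and substituting for $d^2$ yields the equation for $B'$. That linear equation, with $B(t)=0$ and $\Gamma\ge0$, shows that $B\ge0$.

*Inequalities.* By (12) and (13), $d$ is strictly increasing. Since $\Delta\le1-x$, we have $u\ge1/(1-x)$. From $d=u/(yr)$ and $r=1-\kappa/\sigma\le1-\sqrt{x/(1+x)}$, we obtain
$$d/T\ge1/r\ge1+x+\sqrt{x(1+x)}.$$
In particular $L\ge\tau$, and $d_0\ge1/r_0=1+\sqrt L\ge1+\sqrt{x/(1-x)}$. Therefore
$$
\frac{d+2d_0}T-3\ge\sqrt x\,\Big[\sqrt{1+x}-\sqrt x-2(1-x)\big(\sqrt x-\sqrt{1-x}\big)\Big]\ge\sqrt x\,\Big[\sqrt2-1-\frac8{27}\Big]\ge0 .
$$
Here we used $\sqrt x\le1$ and $2s^2(1-s)\le8/27$ for $s=\sqrt{1-x}$. ∎

**Lemma B.2.** *The function $\ell$ is smooth and strictly increasing, satisfies (7), and has $\ell(1/8)>2$.*

*Proof.* The solution extends slightly beyond $[0,t]$ and depends smoothly on $t$. Let a dot denote $\partial/\partial t$ at fixed $x$. By (10),
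$$
\dot u'=\frac{(1-x)\dot u+u^2\dot v}{\Delta^2},\qquad-\dot w'=\frac{(1-x)\dot v+v^2\dot u}{\Delta^2}.
$$
With (11), this gives $(B\dot u-\Gamma\dot w)'=d^2(\dot v-\dot w)=-\dot d$. The boundary conditions give $\dot u(0)=0$ and $\dot w(t)=-w'(t)=1/(d(t)\Delta(t))$. Hence
$$
\dot L=d(t)+\Gamma(t)\dot w(t)=\frac1{\alpha_0^2(1-t)},\qquad\frac{\dot\ell}{\ell}=\frac1{1-t}\Big(\frac1{\kappa_0^2}-\frac1t\Big).
$$
To see that $\kappa_0^2<t$, consider the function $x+(\kappa^2-x)y/(x+y)$. It equals $\kappa_0^2$ at $0$ and $t$ at $t$, and its derivative is
$$
\frac{\alpha\kappa}{x+y}+\frac{(\kappa^2-x)x\alpha}{\kappa(x+y)^2}>0 .
$$
So $\ell$ is strictly increasing.

By (12) and (13), $r$ is increasing and
$$
r(x)-\log r(x)\ge r(t)-\log r(t)+\frac12\log\frac{1-x^2}{1-t^2}.\tag{14}
$$
For $t=1/8$ and $x=0$, the right side is $\frac23+\log\frac32+\frac12\log\frac{64}{63}>1.08$. The function $r-\log r$ decreases on $(0,1)$ and is below $1.0799$ at $r=1/(1+\sqrt{2/7})$. Since $r_0=1/(1+\sqrt L)$, it follows that $L>2/7=2\tau$.

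Now let $t\uparrow1$. By (14), $r(x)\to0$ for each fixed $x<1$, while $r\le r(t)\to1-1/\sqrt2$. Thus $\int_0^t\alpha/\kappa\to0$. So $\sigma_0^2=y_0\to1$ and $\kappa_0\to1$. Integrating the identity $(\log(y\alpha^2)-4r)'=2\alpha/(\kappa\sigma^2)$ gives
$$
\ell(t)=\frac{\kappa_0^2\sigma_0^2}{t\,\alpha(t)^2}\exp\Big(4r(t)-4r_0+\int_0^t\frac{2\alpha}{\kappa\sigma^2}\Big),
$$
and (7) follows. ∎

We turn to $\Omega$. Note that $QR=VO/\sqrt n$, where $O=\Sigma^{1/2}U^{-1}$ is orthogonal and nonrandom. The extreme singular values of $R$ therefore tend to $1\pm\sqrt t$ (Bai and Silverstein, 2010, Theorem 5.11). For Gaussian designs, Bartlett's decomposition states that $Q$ is uniformly distributed and independent of $R$, and that $R$ has independent entries with $nR_{ii}^2\sim\chi^2_{n-i+1}$ and $R_{il}\sim N(0,1/n)$ for $i<l$. Below, $C$ denotes constants that depend only on $t$.

**Lemma B.3.** *We have $n^{-1}\sum_{i=1}^p|\Omega_{ii}-T(ti/p)|\to0$ in probability.*

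*Proof.* Since $\|\Omega\|\le C$ with probability tending to one, it suffices to show that $\Omega_{ii}\to T(x)$ in probability whenever $i/n\to x$. Let $W$ be the leading $i\times i$ block of $R^\top R$. Triangularity gives
$$\Omega_{ii}=(W^{-2})_{ii}/(W^{-1})_{ii}.$$

We use the standard leave-one-out argument. Write $W=n^{-1}\sum_jx_jx_j^\top$ with i.i.d. isotropic $x_j$. The fourth-moment assumption bounds $\operatorname{Var}(x_j^\top Hx_j)$ by a constant times $\operatorname{tr}H^2$ for symmetric $H$. Fix $z>0$ and a unit vector $e$. Let $G=(W+z)^{-1}$, and define $G_j$ likewise with $x_j$ omitted. Then
$$|e^\top(G-G_j)e|\le(e^\top G_jx_j)^2/n,\qquad|\operatorname{tr}(G-G_j)|\le1/z.$$
By the Efron–Stein inequality, $e^\top Ge$ and $\operatorname{tr}G/n$ have variance $O(1/n)$. With $\gamma=E\operatorname{tr}G/n$, it follows that
$$
1-zE\,e^\top Ge=E\frac{(e^\top x_1)(x_1^\top G_1e)}{1+x_1^\top G_1x_1/n}=\frac{E\,e^\top Ge}{1+\gamma}+o(1),
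$$
uniformly in $e$. Averaging over a basis identifies the limit of $\gamma$. Thus $e^\top Ge$ converges in probability to the unique positive solution $f(z)$ of $1/f=z+1/(1+xf)$.

The spectrum of $W$ stays away from zero with probability tending to one. Hence $e^\top W^{-1}e\to f(0)=(1-x)^{-1}$ and $e^\top W^{-2}e\to-f'(0)=(1-x)^{-3}$. ∎

The next two proofs use a coarser partition into a fixed number $K$ of consecutive blocks, with sizes $n_k$ differing by at most one. Put $h=t/K$ and $s_k=\sqrt{1-kh}$. In these proofs a subscript $k$ denotes the $k$-th block of a vector, or the value of a function at $kh$.

Let $G_{kl}$, $k<l$, be the off-diagonal blocks of $R$. Let $R_K$ be $R$ with its diagonal blocks replaced by $s_kI$, and let $D_K$ be block diagonal with blocks $d_kI$. For Gaussian designs, with probability tending to one,
$$
\|R-R_K\|\le CK^{-1/2}.\tag{15}
$$
Indeed, the diagonal entries of block $k$ are uniformly within $Ch+o_P(1)$ of $s_k$. The strictly triangular part of that block has expected norm at most $2\sqrt{n_k/n}$, by Jensen's inequality and comparison with a full Gaussian matrix, and this norm concentrates. In particular, $\|R_K^{-1}\|\le C$ with probability tending to one when $K$ is large.

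**Lemma B.4.** *Let $D=\operatorname{diag}(d(ti/p))_{i\le p}$. Then $\Omega\preceq(1+o_P(1))D$.*

*Proof.* It suffices to show, for each $\epsilon\in(0,1)$ and all large $K$, that with probability tending to one
$$
R^\top D_KR\succeq(1-\epsilon)I.\tag{16}
$$

*Gaussian designs.* For any constant $C_0$,
$$
\lambda_{\min}(R_K^\top D_KR_K)\ge\min_{|\theta|=1}\max_{|\eta|\le C_0}\Big\{\sum_k\Big(2s_k\eta_k^\top\theta_k-\frac{|\eta_k|^2}{d_k}\Big)+2\sum_{k<l}\eta_k^\top G_{kl}\theta_l\Big\}.
$$
We use Gordon's (1985) inequality in the following form. Take two continuous Gaussian processes on a compact product of indices $(\theta,\eta)$, with equal means. Suppose that the covariances of the first are at least those of the second, with equality when the two $\theta$'s agree. Then $\min_\theta\max_\eta$ of the first is stochastically at least that of the second. For a related use with several independent matrices, see Akhtiamov et al. (2024).

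Let $\gamma_{kl}\sim N(0,1/n)$ and $g_{kl}\sim N(0,I_{n_k}/n)$, $k\ne l$, be independent of each other and of $R$. For $k<l$, compare
$$
\eta_k^\top G_{kl}\theta_l+\gamma_{kl}|\eta_k||\theta_l|\qquad\text{with}\qquad|\theta_l|\,g_{kl}^\top\eta_k+|\eta_k|\,g_{lk}^\top\theta_l .
$$
The covariances differ by
$$
n^{-1}\big(|\eta_k||\tilde\eta_k|-\eta_k^\top\tilde\eta_k\big)\big(|\theta_l||\tilde\theta_l|-\theta_l^\top\tilde\theta_l\big),
$$
which is nonnegative and vanishes for $\theta=\tilde\theta$. The terms with $\gamma_{kl}$ are uniformly $o_P(1)$. We may therefore bound the min-max of the second process from below.

Given $\theta$, set
$$
f_k=\sum_{l>k}|\theta_l|g_{kl},\qquad\eta_k=\frac{s_k\theta_k+f_k}{v_k},\qquad\bar f_k=\sum_{j<k}|\eta_j|g_{kj}.
$$
Uniformly in $\theta$ and up to $o_P(1)$,
$$
|f_k|^2=h\sum_{l>k}|\theta_l|^2,\qquad|\bar f_k|^2=h\sum_{j<k}|\eta_j|^2,\qquad f_k^\top\bar f_k=0.
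$$
So, with probability tending to one, $\eta$ is feasible for a $C_0$ that depends only on $t$. The objective at this $\eta$ is
$$
\sum_k\Big[\frac{|s_k\theta_k+f_k|^2}{v_k}+2\theta_k^\top\bar f_k+w_k|\eta_k|^2\Big].
$$
Since $\Delta_k=s_k^2-u_kv_k>0$, completing the square in $\theta_k$ gives
$$
\frac{|s_k\theta_k+f_k|^2}{v_k}+2\theta_k^\top\bar f_k\ge u_k|\theta_k|^2-\frac{u_k|f_k|^2+v_k|\bar f_k|^2+2s_kf_k^\top\bar f_k}{\Delta_k}.
$$
The objective is thus at least
$$
\sum_l|\theta_l|^2\Big(u_l-h\sum_{k<l}\frac{u_k}{\Delta_k}\Big)+\sum_j|\eta_j|^2\Big(w_j-h\sum_{k>j}\frac{v_k}{\Delta_k}\Big)-o_P(1).
$$
By (10), the two parentheses are $1+O(1/K)$ and $O(1/K)$. With (15), this proves (16).

*General designs.* Put $\delta_1=d_1$ and $\delta_k=d_k-d_{k-1}>0$ for $k\ge2$. Let $\mathcal L$ be the space of tuples $\phi=(\phi^1,\dots,\phi^K)$ of $p$-vectors in which $\phi^k$ agrees with $\phi^1$ on blocks $k,\dots,K$. Because $R$ is triangular and invertible,
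$$
\theta^\top R^\top D_KR\theta=\min_{\phi\in\mathcal L,\ \phi^1=\theta}\ \frac1n\sum_k\delta_k|VO\phi^k|^2.\tag{17}
$$
Give $\mathcal L$ the Euclidean norm defined by
$$
|\phi|_*^2=(1-\epsilon)^2|\phi^1|^2+\tfrac12\epsilon(1-\sqrt t)^2\sum_k\delta_k|\phi^k|^2 .
$$
In an orthonormal basis, the map $\phi\mapsto(\sqrt{\delta_k/n}\,VO\phi^k)_k$ has matrix $\mathcal M=n^{-1/2}(I_K\otimes V)F$, with $F$ nonrandom and $\|F\|=O(1)$. For Gaussian $V$, take a convex combination of (16) and the lower bound on the singular values of $V$. This shows that $s_{\min}(\mathcal M)\ge1$ with probability tending to one.

We now use the spectrum universality theorem of Brailovskaya and van Handel (2024, Section 2.2.1). Let $H$ be a symmetric $N\times N$ matrix such that $H-EH$ is a sum of independent centered symmetric matrices of norm at most $\varrho$. Let
$$\varsigma^2=\|E(H-EH)^2\|,\qquad\varsigma_*^2=\sup_{|e|=|f|=1}\operatorname{Var}(e^\top Hf).$$
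Then the expected Hausdorff distance between the spectra of $H$ and of a Gaussian matrix with the same mean and covariance is at most a universal constant times
$$
\varsigma_*(\log N)^{1/2}+\varrho^{1/3}(\varsigma\log N)^{2/3}+\varrho\log N .
$$

Suppose first that the entries of $V$ are bounded. Take for $H$ the symmetric dilation of $\binom{\mathcal M}{I}$. Its nonzero eigenvalues are $\pm\sqrt{1+s^2}$, with $s$ ranging over the singular values of $\mathcal M$. Here $N=O(n)$, $\varsigma=O(1)$ and $\varrho,\varsigma_*=O(n^{-1/2})$. Hence $s_{\min}(\mathcal M)\ge1-o_P(1)$.

In general, let $V^\circ$ be $V$ with its entries truncated at a fixed level and standardized. The entries of $V-V^\circ$ are i.i.d. and centered with finite fourth moment. So $\|V-V^\circ\|/\sqrt n$ tends to $1+\sqrt t$ times their standard deviation, which can be made arbitrarily small. Thus again $s_{\min}(\mathcal M)\ge1-o_P(1)$, and (17) gives (16) with $3\epsilon$ in place of $\epsilon$. ∎

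The next lemma shows that $D$ is sharp along a vector that is marginally Gaussian. Its proof uses a finite version of Voiculescu's (1991) Fock-space model, built by successive Gaussian conditioning as in Silverstein (1985) and Bolthausen (2014).

**Lemma B.5.** *For Gaussian designs, $R$ can be coupled with $g\sim N(0,I_p)$ so that $g^\top\Omega g/n\ge L-o_P(1)$.*

*Proof.* *A basis indexed by paths.* Put $G_{lk}=G_{kl}^\top$ for $k<l$. A path of length $i$ is a sequence $\pi=(k_0,\dots,k_i)$ in $\{1,\dots,K\}$ whose consecutive entries differ. For paths up to any fixed length, we construct vectors $e_\pi\in\mathbb R^{n_{k_0}}$, orthonormal for each $k_0$, such that
$$
G_{kk_0}e_\pi=\sqrt h\,\big(e_{(k,\pi)}+\mathbf 1\{i\ge1,\ k_1=k\}\,e_{(k_1,\dots,k_i)}\big)+o_P(1),\qquad k\ne k_0.\tag{18}
$$

Start with nonrandom unit vectors $e_{(k)}$. Suppose that the vectors of length at most $i$ have been computed from the products in (18) for lengths below $i$, and that (18) holds for those products. Let $P_k$ project onto the orthogonal complement of the vectors of length below $i$ that start at $k$.

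The products are successively chosen linear measurements of Gaussian matrices. Conditionally on them, the matrices $P_kG_{kl}P_l$, $k<l$, are therefore distributed as compressions of fresh independent Gaussian matrices. For fixed $k$, the vectors $P_kG_{kk_0}e_\pi$ with $\pi$ of length $i$ are thus conditionally independent $N(0,P_k/n)$. Their Gram matrix tends to $hI$, and they are asymptotically orthogonal to the vectors already built. Gram–Schmidt orthonormalization defines the $e_{(k,\pi)}$.

The remaining component of $G_{kk_0}e_\pi$ is determined by the induction hypothesis. For $\pi^*$ of length below $i$ starting at $k$,
$$
e_{\pi^*}^\top G_{kk_0}e_\pi=(G_{k_0k}e_{\pi^*})^\top e_\pi=\sqrt h\,\mathbf 1\{\pi=(k_0,\pi^*)\}+o_P(1).
$$
This proves (18).

*A vector with equal block norms.* Let $E_{kl}$ be the isometry $e_\pi\mapsto e_{(k,\pi)}$ on paths starting at $l$. Fix $N$. Starting from $\theta_k^{(0)}=\sqrt{-hB'(kh)}\,e_{(k)}$ and $\eta_k^{(0)}=\sqrt h\,d_ke_{(k)}$, define for $0\le i\le N$
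$$
f_k^{(i)}=\sqrt h\sum_{l>k}E_{kl}\theta_l^{(i)},\qquad\bar f_k^{(i)}=\sqrt h\sum_{j<k}E_{kj}\eta_j^{(i)},
$$
$$
\theta_k^{(i+1)}=-\frac{s_kf_k^{(i)}+v_k\bar f_k^{(i)}}{\Delta_k},\qquad\eta_k^{(i+1)}=-\frac{u_kf_k^{(i)}+s_k\bar f_k^{(i)}}{\Delta_k}.
$$
For fixed $k$, the ranges of the $E_{kl}$ are orthogonal. By induction, $|f_k^{(i)}|^2/h$ and $|\bar f_k^{(i)}|^2/h$ are Riemann sums for $B_k$ and $\Gamma_k$ up to $O_N(h)$, and (11) gives
$$
|\theta_k^{(i)}|^2=-hB'(kh)+O_N(h^2),\qquad|\eta_k^{(i)}|^2=hd_k^2+O_N(h^2).\tag{19}
$$

For $i\ge1$ and $l>k$, (18) gives
$$G_{kl}\theta_l^{(i)}=\sqrt hE_{kl}\theta_l^{(i)}-h(v_l/\Delta_l)\eta_k^{(i-1)}+o_P(1).$$
Also $f_k^{(i)}=v_k\eta_k^{(i+1)}-s_k\theta_k^{(i+1)}$. Summing over $l$ and using (10), we find
$$
(R_K\theta^{(i)})_k=s_k\big(\theta_k^{(i)}-\theta_k^{(i+1)}\big)+v_k\eta_k^{(i+1)}-(w_k+O(h))\eta_k^{(i-1)}+o_P(1).\tag{20}
$$
Set $\theta=N^{-1/2}\sum_{i=1}^N\theta^{(i)}$ and $z=N^{-1/2}D_K^{-1}\sum_{i=1}^N\eta^{(i)}$. Terms with different $i$ involve paths of different lengths and are orthogonal. So (19) gives $|\theta|^2=L+O_N(h)$ and $|z_k|^2=h(1+O_N(h))$. Since $v-w=1/d$, the sum of (20) over $i$ telescopes to
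$$
|R_K\theta-z|\le CN^{-1/2}+O_N(h)+o_P(1).
$$

*The coupling.* Let $\mathcal O$ be block diagonal with independent Haar orthogonal blocks, independent of everything else. Replace $(R_K,\theta,z)$ by $(\mathcal OR_K\mathcal O^\top,\mathcal O\theta,\mathcal Oz)$. This preserves the law of $R_K$ and the estimates above, and it makes the directions of the $z_k$ independent and uniform.

Multiplying these directions by independent $\chi_{n_k}$ variables gives a vector $g$ that is exactly $N(0,I_p)$, with $|g/\sqrt n-z|=O_N(h)+o_P(1)$. Obtain $R$ from $R_K$ by inserting independent diagonal blocks with their Bartlett law. By (15),
$$
|R^{-1}g|/\sqrt n\ge\sqrt L-CN^{-1/2}-O_N(K^{-1/2})-o_P(1).
$$
Choose first $N$ and then $K$ large, and pass to a diagonal sequence. ∎

The last lemma shows that, for the rule (2), the worst case is controlled by signals with equal block strengths.

**Lemma B.6.** *Let $T,d,d_0\ge0$ be numbers with $d\ge\max\{T,d_0\}$ and $d+2d_0\ge3T$. In the notation of Section 2, and with $\omega=\min\{b,1/2\}$,*
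$$
T(1-a_j)^2+da_j^2q_j-d_0b^2(q_j-q)\le T(1-\omega)^2+d\,\omega(1-\omega).\tag{21}
$$

*Proof.* For $0\le a\le b$, put
$$
\Psi(a,b)=T(1-a)^2+da^2\Big(\frac2{a+b}-1\Big)-d_0b\,\frac{b-a}{b+a}.
$$
The right side of (21) is $\Psi(\omega,\omega)$. The left side is at most $\Psi(a_j,b)$, as three cases show.

- If $b_j\ge b$, then $a_j=b$, and we use $(d-d_0)(q_j-q)\le0$.
- If $b/2\le b_j\le b$, then $1+q_j=2/(a_j+b)$, and equality holds.
- If $b_j<b/2$, then $a_j=0$ and $q_j-q>1/b$.

For $z\in[0,1]$,
$$
\Psi(b,b)-\Psi(zb,b)=b(1-z)\Big[(d-T)\big(2-b(1+z)\big)-\frac{d-d_0}{1+z}\Big].
$$
The bracket is concave in $z$. If $b\le1/2$, it is at least $(d+2d_0-3T)/2$ at $z=0$ and at least $(d+d_0-2T)/2$ at $z=1$. Both are nonnegative, the second because $(d+d_0)/2\ge(d+2d_0)/3$. This settles the case $b\le1/2$.

Finally, $\Psi$ is nonincreasing in its second argument. For $b>1/2$ this gives $\Psi(a,b)\le\Psi(a,1/2)\le\Psi(1/2,1/2)$ if $a\le1/2$, and $\Psi(a,b)\le\Psi(a,a)\le(T+d)/4$ otherwise. ∎

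**Proof of Theorem 2.** Since $a_j\le b_j$, we have $a_j^2q_j\le1/4$. By Lemmas B.3 and B.4 and the continuity of $T$ and $d$, the bracket in (4) is at most
$$
\sum_{j=1}^J\frac{p_j}n\Big[T(jt/J)(1-a_j)^2+d(jt/J)\,a_j^2q_j\Big]+o_P(1),
$$
uniformly in $\beta$. By Lemma B.1, inequality (21) applies to each summand with $d_0=d(0)$. The correction terms cancel, because $\sum_jp_j(q_j-q)=0$. The sum is therefore at most
$$\tau(1-\omega)^2+L\omega(1-\omega)+o(1)\le M(t)+o(1).$$
The last term in (4) is $o_P(1)$. ∎

**Proof of Theorem 3.** We use the Hunt–Stein idea with the triangular group, as James and Stein (1961) did for covariance estimation. The upper triangular matrices with positive diagonal form a solvable, hence amenable, group. So Reiter's condition holds (Greenleaf, 1969): for every compact subset $\mathcal K$ there is a law for $U$ such that, for all $H\in\mathcal K$, the laws of $HU$ and $U$ are within $1/n$ in total variation. Choose $\mathcal K$ with $P(\sqrt nR\in\mathcal K)\ge1-1/n$.

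Fix $\omega\in(0,1)$. Draw independently $U$ from this law, $(R,g)$ from Lemma B.5, a uniform $Q$, and $\xi\sim N(0,I_n)$. Set
$$
\Sigma=U^\top U,\quad S=\sqrt nRU,\quad X=QS,\quad\zeta=\sqrt{(1-\omega)/\omega}\;g,\quad\beta=S^{-1}\zeta,\quad Y=X\beta+\xi .
$$
Given $U$, the matrix $X$ is a Gaussian design with covariance $\Sigma$. The law $P$ of $(X,\zeta,\xi)$ is within $2/n$ in total variation of a law $P^\circ$ under which these three variables are independent.

Under $P^\circ$, the posterior mean of $\zeta$ is $(1-\omega)Z$, with Bayes risk $p(1-\omega)$. By (9) and Jensen's inequality, the prior mean of $n\rho_1(\hat\beta_{JS},\beta,X)$ is at most $p(1-\omega)+4$. Therefore
$$
\frac1nE^\circ\big[|\tilde\zeta-(1-\omega)Z|^2\,\big|\,X\big]\le\sup_\beta\big[\rho_1(\tilde\beta,\beta,X)-\rho_1(\hat\beta_{JS},\beta,X)\big]+\frac4n .
$$
Since (5) holds uniformly in $\Sigma$, it holds under $P$, and hence under $P^\circ$. So $|\tilde\zeta-(1-\omega)Z|^2/n\to0$ in probability under $P^\circ$, and hence under $P$.

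Return to the original construction, in which $Q^\top\xi$ is standard Gaussian and independent of $(R,g)$. As $\|\Omega\|=O_P(1)$, the out-of-sample loss of $\tilde\beta$ is
$$
(1-\omega)^2\frac{\operatorname{tr}\Omega}n+\omega(1-\omega)\frac{g^\top\Omega g}n+o_P(1)\ \ge\ \tau(1-\omega)^2+L\omega(1-\omega)-o_P(1).
$$
The loss is nonnegative, so the same lower bound holds for its conditional mean given $(U,X,g)$. That mean is $\rho_2(\tilde\beta,\beta,X)$, which is at most the supremum of this error over all coefficient vectors.

Given $\epsilon>0$, a suitable choice of $\omega$ therefore makes the probability of $\{\sup_\beta\rho_2>M(t)-\epsilon\}$, averaged over $\Sigma$, tend to one. So does its supremum over $\Sigma$. Letting $\epsilon\downarrow0$ slowly gives the required sequence $\Sigma_n$. ∎

**Proof of Theorem 4.** We first show that $\ell<\ell_{JS}$. Take $(R,g)$ from Lemma B.5. By Lemma B.4, there are $\epsilon_n\to0$ such that $H=(1+\epsilon_n)D-\Omega$ is positive semidefinite with probability tending to one. Since $g^\top Dg/n\to L$, we get $g^\top Hg/n\to0$, and hence $|Hg|^2/n\to0$. Thus $|\Omega g|^2/n\to\int_0^td^2$. Because $\|\Omega\|\to(1-\sqrt t)^{-2}$ and $d$ is not constant,
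$$
\frac{L^2}t<\int_0^td^2\le\frac t{(1-\sqrt t)^4}.
$$
This is $\ell<\ell_{JS}$.

The other claims about $\ell$, $M$ and $t_*$ follow from Lemmas B.1 and B.2, since $m(\ell)<5$ for $\ell<10+4\sqrt5\approx18.94$. Parts (i) and (ii) follow from Theorems 2 and 3, because $\rho_2(\hat\beta_{ML},\beta,X)=\operatorname{tr}\Omega/n\to\tau$.

For (iii), fix sequences $\Sigma$ and $\beta$. Expectations are now unconditional, and $i,l$ index single coordinates. Put $\theta=U\beta$ and $c_i=\sum_{l>i}\theta_l^2$. Then $\zeta=\sqrt nR\theta$, the coordinates of $Z$ are independent, and
$$
EZ_i^2=(n-i+1)\theta_i^2+c_i+1,\qquad\operatorname{Var}Z_i^2\le4(1+c_{i-1})EZ_i^2 .
$$
On an interval of $k$ indices with $\sum EZ_i^2=\mu$, we have $1+c_{i-1}\le\mu/k+\mu/(n-p)$. So Lemma A.1 applies with $c=C$.

Define the nonrandom matrix $\bar A=\operatorname{diag}(\bar a_i)$ like $A$, with each squared norm replaced by its mean. As in (8), $E|\hat\zeta-(I-\bar A)Z|^2\le CJ$. Hence, with $\phi=R^{-1}\bar AR\theta$,
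$$
\rho_2(\hat\beta_*,\beta,X)^{1/2}\le\Big[\frac1n\sum_i\Omega_{ii}(1-\bar a_i)^2+|\phi|^2\Big]^{1/2}+o_P(1).\tag{22}
$$

Back substitution gives $\phi_i=\bar a_i\theta_i+R_{ii}^{-1}\sum_{l>i}R_{il}(\bar a_i\theta_l-\phi_l)$. Row $i$ of $R$ is independent of $(\phi_l)_{l>i}$, so $E\phi_i=\bar a_i\theta_i$. Let $F_i=\sum_{l>i}E\phi_l^2$. Dropping a nonpositive cross term gives
$$
F_{i-1}\le F_i+\bar a_i^2\theta_i^2+\frac{\bar a_i^2c_i+F_i}{n-i-1}\le\frac{(n-i)F_i+\bar a_i^2E\zeta_i^2}{n-i-1}.
$$
Dividing by $n-i$, summing, and using $\sum_i\bar a_i^2E\zeta_i^2\le p/4$, we get
$$E|\phi|^2\le\frac1n\sum_iT(ti/p)\,\bar a_i^2E\zeta_i^2+o(1).$$

Moreover, $\|\bar A\|\,|\theta|\le p|\theta|/(p+n|\theta|^2)\le1$. So $|\phi|$ is a Lipschitz function of $R$, with bounded constant, on the set where $\|R\|,\|R^{-1}\|\le C$. In turn, $R$ is an $n^{-1/2}$-Lipschitz function of a standard Gaussian vector. By Lipschitz extension and the Gaussian Poincaré inequality, $|\phi|$ is within $o_P(1)$ of a nonrandom sequence. Hence $|\phi|^2\le E|\phi|^2+o_P(1)$.

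Finally, $(1-a)^2+a^2q\le1$ whenever $0\le a\le1/(1+q)$. Applying this in each block and using Lemma B.3 bounds the bracket in (22) by $\tau+o_P(1)$. This proves (iii). ∎
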